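\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\scr}{\operatorname{scr}}

\title{Partially Observed Bilinear Dynamical Systems\\ Can Be Identified from One Trajectory without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of a partially observed bilinear dynamical system (BLDS) from one noisy trajectory. Existing finite sample guarantees require the system to forget its past. We remove this requirement. For every BLDS, including marginally stable and explosive ones, and from every initial state, a single open-loop trajectory of length $T$ can simulate any given list of reset experiments with error $O(1/\sqrt T)$. If the drift matrix has no eigenvalue equal to one, this yields the Markov-like parameters and, for minimal systems, the state-space matrices up to similarity, at the optimal rate $T^{-1/2}$. The eigenvalue condition cannot be dropped: without it, a minimal system with bounded transition products can be impossible to identify. For marginally stable systems with a fixed order of growth, both the sample complexity and the running time are polynomial in the dimensions and condition numbers. The main tool is a persistence of excitation theorem for a random input of polynomial length, which holds for all initial states at once and assumes nothing about the system.
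\end{abstract}

\section{Introduction}

Bilinear dynamical systems (BLDS) describe plants in which the input modulates the dynamics \cite{Moh73}, and they arise when control-affine systems are lifted to higher dimension \cite{KS91}. Sattar, Jedra, Fazel and Dean \cite{SJFD25} gave the first finite sample guarantee for learning a partially observed BLDS from a single trajectory. They regress the output on products of the last $L$ inputs, and use uniform stability to discard the earlier past. The recent tutorial \cite{Tut26} follows the same approach. The conclusion of \cite{SJFD25} asks whether the theory extends to marginally stable systems, and suggests that one must first stabilize the unknown system. We settle this question, without stabilization. The answer is negative in general, and positive as soon as one is not an eigenvalue of the drift matrix. The positive answer extends to explosive systems.

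For partially observed linear systems, guarantees for stable dynamics \cite{OO22} have been extended to marginally stable dynamics \cite{SBR19,BLMY23}, and to unstable plants running under a stabilizing controller \cite{AJA26}. In the marginally stable case, a fixed linear combination of past outputs cancels the growing hidden state. This uses the fact that the same transition matrix acts at every step, which fails for a BLDS.

Other finite sample results for bilinear and switched systems assume that the state is observed \cite{SOO22,YLY26}, that independent trajectories are available \cite{SRD19}, or that the system is quadratically stable and a nonsingular Hankel submatrix is known \cite{RPD25}. Persistence of excitation has been studied for bilinear difference equations \cite{DSK91} and for switched state-space systems \cite{PB11}. The finite inputs constructed in \cite{PB11} concatenate exponentially many experiments, and they use prior knowledge of the system to undo each experiment. This leaves the following question:
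\begin{center}
\emph{Can we learn a partially observed BLDS that cannot be reset and does not forget?}
\end{center}
The difficulty is that a realization is built by comparing different inputs applied to the \emph{same} state. A stable system returns close to the origin if we wait. In general, no state is visited twice, and the hidden state may grow exponentially with $T$.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}[leftmargin=*,noitemsep,topsep=0pt]
\item \textbf{Simulating resets:} For any BLDS and any $M$ input sequences, we estimate all $M$ responses from one common state at rate $T^{-1/2}$ (Theorem~\ref{thm:reset}). This needs no stability, observability or controllability. The initial state is arbitrary, and the noise needs only two moments.
\item \textbf{Sample complexity and error bounds:} If one is not an eigenvalue of the drift matrix, we recover the Markov-like parameters (Theorem~\ref{thm:zero}) and, for minimal systems, a realization (Theorem~\ref{thm:real}), at rate $\sqrt{\log(1/\delta)/T}$. For marginally stable systems, the cost of learning a realization is polynomial in the dimensions and condition numbers.
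\item \textbf{An obstruction:} With an eigenvalue at one, even the first Markov-like parameter may admit no consistent estimator, whatever the input (Theorem~\ref{thm:lower}).
\item \textbf{Persistence of excitation:} Along a random input of polynomial length, the outputs already seen dominate the outcome of every experiment that could be run next (Theorem~\ref{thm:pe}). The length depends on neither the system matrices nor the size of the state.
\end{itemize}

\medskip
Several ingredients come from earlier work. Rivest and Schapire \cite{RS93} replaced resets by homing sequences when learning finite automata, and Sontag \cite{Son79} showed that generic inputs determine the final state of polynomial systems. Predicting a response by combining recorded ones is the principle of data-driven simulation \cite{WRMD05,MR08}. Averaging over a periodic input is classical \cite{PS12}. We also use the determinant potential argument \cite{APS11}, which has been applied to learning low-rank sequence models from queries \cite{GLS25}. The new step is Theorem~\ref{thm:pe}, which makes these ideas work for states of unbounded size.

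We describe the model and the input in \S\ref{sec:prelim}, state the main results in \S\ref{sec:main}, and present the analysis in \S\ref{sec:analysis}. We discuss limitations in \S\ref{sec:conclusion}. The appendices complete the proofs.

\medskip
\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_n(\cdot)$ is the $n$-th largest singular value. The standard basis of $\R^p$ is $e_1,\dots,e_p$. For a polynomial $\phi$, $\|\phi\|_1$ is the sum of the moduli of its coefficients. The symbol $\lesssim$ hides absolute constants.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}

We use the model of \cite{SJFD25}:
\begin{equation}\label{eq:sys}
x_{t+1}=A(u_t)x_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+z_t,\qquad A(u):=A_0+\sum_{k=1}^p(u)_kA_k,
\end{equation}
with hidden state $x_t\in\R^n$, input $u_t\in\R^p$ and output $y_t\in\R^m$. We call $A_0$ the drift matrix. The matrices and the initial state $x_0$ are unknown. The pairs $(w_t,z_t)$ are independent across time and independent of the learner's random choices. Each $w_t$ and $z_t$ has mean zero and covariance at most $\sigma^2I$. The learner knows $n$ and $\sigma$, chooses $T$ inputs with $\|u_t\|\le\sqrt p$, and observes the outputs. In Theorems~\ref{thm:reset} and~\ref{thm:zero}, an upper bound on $n$ suffices.

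A \emph{word} $a=u_0\cdots u_{k-1}$ is a finite sequence of such inputs, called its letters, and $|a|=k$ is its length. Words are concatenated in time order. Without noise, applying $a$ at a state $x$ gives a final state and a stacked output vector
\[
\varphi(a,x)=A[a]x+b[a],\qquad r(a,x)=O[a]x+f[a]\in\R^{m|a|},
\]
where $A[a]=A(u_{k-1})\cdots A(u_0)$. We call $r(a,x)$ the \emph{response} to $a$ from $x$, and $f[a]$ the \emph{zero-state response}.

\subsection{Input Choice \& Growth of Bilinear Dynamical Systems}

\paragraph{Growth:} Define
\[
K(t):=\sup_{|a|\le t}\|A[a]\|,\qquad \varrho:=\lim_{t\to\infty}K(t)^{1/t}.
\]
The empty word is included, so $K(t)\ge1$, and $\varrho$ is the larger of one and the joint spectral radius. By submultiplicativity, $\varrho^t\le K(t)\le K(1)^t$ for every system.

The uniform stability assumption of \cite{SJFD25}, with constants $\kappa\ge1$ and $\rho<1$, implies $K(t)\le\kappa$ by convexity. We call the system \emph{marginally stable of order $\omega$} if $K(t)\le\kappa t^\omega$ for all $t\ge1$. Every system with joint spectral radius at most one has this property for some $\kappa$ and some $\omega\le n-1$; see \cite{Jun09}.

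\paragraph{Input choice:} Our input is built from the following random words.

\begin{definition}[Scrambled word]\label{def:scr}
Let $a_1,\dots,a_M$ be nonempty words of length at most $\ell$, let $d\ge1$ be an integer, and let $\delta\in(0,1)$. Put $Q=\lceil c_0\,pM^2d^4(\ell+d^2+M)/\delta^2\rceil$, where $c_0$ is a large absolute constant. Then
\[
\scr(a_1,\dots,a_M;d,\delta):=v_1a_{j_1}\,v_2a_{j_2}\cdots v_Qa_{j_Q}\,v_{Q+1}.
\]
The indices $j_i$ are uniform on $\{1,\dots,M\}$. Each \emph{spacer} $v_i$ has length uniform on $\{0,\dots,d^2-1\}$ and letters uniform on $[-1,1]^p$. All these choices are independent.
\end{definition}

Suppose we want the responses to words $a_1,\dots,a_M$ of length at most $L$. We scramble twice, with fresh randomness the second time:
\begin{equation}\label{eq:design}
h=\scr\big(a_1,\dots,a_M;\,n,\tfrac\delta3\big),\qquad
g'=\scr\big(ha_1,\dots,ha_M;\,(n+1)^2,\tfrac{\delta}{3M}\big),\qquad g=g'h.
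\end{equation}
The length of $g$ has a deterministic upper bound $P=\poly(n,p,M,L,1/\delta)$, and we pad $g$ with zeros to that length. The input repeats $g$ for $N=\lfloor T/P\rfloor$ periods. The period $P$ does not depend on $T$.

\section{Learning without Stability}\label{sec:main}

We first average the outputs over the $N$ periods. Let $j_1,\dots,j_Q$ be the indices drawn for $g'$. Let $Y_i$ and $Z_i$ be the averaged outputs along $h$ and along $a_{j_i}$ in the $i$-th block $v_iha_{j_i}$ of $g'$. Let $Y_\star$ be the averaged output along the final copy of $h$. For each $j$, put $I_j=\{i:j_i=j\}$ and compute
\begin{equation}\label{eq:est}
\hat\mu\in\operatorname*{argmin}_{\mu\in\R^{I_j}:\ \sum_i\mu_i=1}\ \Big\|\sum_{i\in I_j}\mu_iY_i-Y_\star\Big\|^2+\frac{\sigma^2}{N}\|\mu\|^2,
\qquad \hat r_j=\sum_{i\in I_j}\hat\mu_iZ_i .
\end{equation}
If $I_j$ is empty, set $\hat r_j=0$. Thus $\hat r_j$ predicts what we would have seen had we applied $a_j$ after the final $h$.

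\begin{theorem}[Simulating resets]\label{thm:reset}
Consider any system \eqref{eq:sys}, and let $T\ge P$. There is an event of probability at least $1-\delta$, determined by the input and the noise alone, on which the following holds. For every initial state there is $x_\star\in\R^n$ such that
\[
\max_{j\le M}\|\hat r_j-r(a_j,x_\star)\|\ \lesssim\ m(1+\|C\|)^2P^{5/2}K(P)^3\,\frac{\sigma}{\delta\sqrt T}.
\]
\end{theorem}

The bound involves the growth over one period only, although the state may grow like $\varrho^T$. When $\sigma=0$, one period gives all $M$ responses exactly. This is a counterpart, for bilinear systems with hidden state, of the fundamental lemma of \cite{WRMD05}. To move the common state $x_\star$ to the origin, we need one condition.

\begin{assumption}[No eigenvalue at one]\label{ass:gap}
For a known $\gamma\in(0,1]$, every eigenvalue $\lambda\in\mathbb C$ of $A_0$ satisfies $|\lambda-1|\ge\gamma$.
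\end{assumption}

The stability assumption of \cite{SJFD25} implies Assumption~\ref{ass:gap} with $\gamma=1-\rho$. Assumption~\ref{ass:gap} allows eigenvalues of any modulus, and it does not restrict $A_1,\dots,A_p$. For example, it holds for $A(u)=\left[\begin{smallmatrix}R_1&0\\ uI&R_2\end{smallmatrix}\right]$, where $R_1,R_2$ are planar rotations other than the identity. These coupled oscillators are marginally stable of order one, and no input sequence makes them forget their initial state.

\begin{theorem}[Learning zero-state responses]\label{thm:zero}
Suppose Assumption~\ref{ass:gap} holds. Let $a_1,\dots,a_M$ be words of length at most $L$, and let $\delta\in(0,1)$. There are $P=\poly(n,p,M,L,1/\gamma)$, an open-loop input, and an estimator such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:eps}
\max_{j\le M}\|\hat f_j-f[a_j]\|_\infty\ \le\ \epsilon(T,\delta):=c_1m(1+\|C\|)^2P^{5/2}K(P)^3\,\sigma\sqrt{\frac{\log(e/\delta)}{T}},
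\end{equation}
provided that $T\ge P\lceil8\log(1/\delta)\rceil$. Here $c_1$ is an absolute constant.
\end{theorem}

\begin{remark}[Markov-like parameters]
The last $m$ entries of $f[e_lu_1\cdots u_k0]-f[0u_1\cdots u_k0]$ equal $CA(u_k)\cdots A(u_1)Be_l$. Also $A_0=A(0)$ and $A_i=A(e_i)-A(0)$. Hence each column of a Markov-like parameter $CA_{i_k}\cdots A_{i_1}B$ is a signed sum of at most $2^{k+1}$ zero-state outputs. For each fixed history length, Theorem~\ref{thm:zero} therefore estimates the parameter matrix $G$ of \cite{SJFD25} at rate $T^{-1/2}$, with no stability or minimality assumption.
\end{remark}

A realization can be computed from far fewer words than the full matrix $G$ requires.

\begin{assumption}[Minimality]\label{ass:min}
For known $s\ge1$ and $\alpha\in(0,1]$, we have $\sum_\iota A_\iota^\top C^\top CA_\iota\succeq\alpha^2I$ and $\sum_\iota A_\iota BB^\top A_\iota^\top\succeq\alpha^2I$. The sums run over all $\iota\in\{0,\dots,p\}^k$ with $0\le k<s$, and $A_\iota=A_{\iota_1}\cdots A_{\iota_k}$.
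\end{assumption}

Every observable and span-reachable system satisfies Assumption~\ref{ass:min} with $s=n$ and some $\alpha>0$.

\begin{theorem}[Learning a realization]\label{thm:real}
Suppose Assumptions~\ref{ass:gap} and~\ref{ass:min} hold, and a bound $\beta\ge s\sqrt p\,K(s)(1+\|B\|+\|C\|)$ is known. There are
\[
P=\poly\big(n,p,s,\beta/\alpha,1/\gamma,\log(e/\delta)\big),
\]
an open-loop input, and an estimator with the following property. Let $\epsilon=\epsilon(T,\delta/2)$ be given by \eqref{eq:eps}. With probability at least $1-\delta$, there is a matrix $S$ with $\|S\|\le\beta$ and $\|S^{-1}\|\le4/\alpha$ such that
\[
\max\Big\{\max_{0\le k\le p}\|\hat A_k-SA_kS^{-1}\|,\ \|\hat B-SB\|,\ \|\hat C-CS^{-1}\|,\ \|\hat D-D\|\Big\}\ \lesssim\ \frac{\beta^2\sqrt{msp}}{\alpha^3}\,\epsilon,
\]
provided that $T\ge P\lceil8\log(2/\delta)\rceil$ and $\epsilon\le\alpha^2/(64\sqrt{msp})$.
\end{theorem}

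The estimators use averaging, ridge regression, linear programming, medians, and one singular value decomposition. All these problems have size polynomial in $T$, $P$ and $m$. For marginally stable systems of fixed order, we have $K(P)\le\kappa P^\omega$. Accuracy $\varepsilon\in(0,1)$ then takes $\poly/\varepsilon^2$ samples and polynomial time, where $\poly$ is a polynomial in $n,m,p,s,\kappa,\sigma,\beta/\alpha,1/\gamma$ and $\log(e/\delta)$. In comparison, the route to a realization in \cite{SJFD25} requires stability and at least $(p+1)^{2n}$ samples. For explosive systems, our constant can be exponential in $P$, but the rate is still $T^{-1/2}$.

Our last result shows that the rate in $T$ is optimal, that the error must grow as $\gamma\to0$, and that Assumption~\ref{ass:gap} cannot be removed.

\begin{theorem}[An eigenvalue at one can prevent identification]\label{thm:lower}
Let $\gamma\in[0,1]$, $\sigma>0$ and $T\ge1$. There are two minimal systems with $n=2$, $p=m=1$, $x_0=0$, Gaussian noise, $\sup_tK(t)\le\sqrt2$, and $A_0=\operatorname{diag}(1-\gamma,0)$, for which the following holds. For every input policy, adaptive or not, and every estimator $\widehat{CB}$, one of the two systems satisfies
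\[
\PP\Big(|\widehat{CB}-CB|\ge\frac{\sigma}{2\sqrt{2+\gamma^2T}}\Big)\ge\frac14 .
\]
For $\gamma=0$, the two systems do not depend on $T$, so no estimator is consistent.
\end{theorem}

\section{Sample Complexity Analysis}\label{sec:analysis}

Let $\bar x$ be the average of the states at the beginnings of the $N$ periods. Responses are affine in the state, so the averaged output equals
\begin{equation}\label{eq:avg}
r(g,\bar x)+\bar e,
\end{equation}
where $\bar e$ is the average effect of the noise that enters during a period. The vector $\bar e$ is small. The vector $\bar x$ may be exponentially large, and it depends on the noise and on the whole word $g$. We therefore treat $\bar x$ as chosen by an adversary who knows $g$.

Consider the noise-free trajectory along $g$ from $\bar x$. Let $\xi_i$ be its state at the end of the spacer $v_i$ of $g'$, where the $i$-th copy of $h$ begins. Set $x_\star=\varphi(h,\xi_{Q+1})$. Fix $j$, and let $Y,Z$ be the matrices with columns $Y_i,Z_i$ for $i\in I_j$. Write $Y^0,Z^0,Y_\star^0$ for the corresponding noise-free quantities. If $\sum_i\mu_i=1$ and $\xi=\sum_i\mu_i\xi_i-\xi_{Q+1}$, then
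\[
Y^0\mu-Y_\star^0=O[h]\xi,\qquad Z^0\mu-r(a_j,x_\star)=O[a_j]A[h]\xi .
\]
So whenever $\|O[a_j]A[h]x\|\le\Gamma\|O[h]x\|$ for all $x$, the error decomposes as
\begin{equation}\label{eq:decomp}
\|Z\mu-r(a_j,x_\star)\|\le\underbrace{\Gamma}_{\text{Homing}}\ \underbrace{\|Y^0\mu-Y_\star^0\|}_{\text{State matching}}+\underbrace{\|(Z-Z^0)\mu\|}_{\text{Noise}} .
\end{equation}
One excitation theorem, applied to two different systems, controls both homing and state matching.

\subsection{Persistence of Excitation}

\begin{theorem}[Persistence of excitation from every state]\label{thm:pe}
Let $\cA(u)=\cA_0+\sum_k(u)_k\cA_k$ be any affine family of $d\times d$ matrices. Let $\varrho\ge1$ be an upper bound on its joint spectral radius over $\|u\|\le\sqrt p$. Let $\cC_1,\dots,\cC_M$ be any matrices with $d$ columns. Draw $a=\scr(a_1,\dots,a_M;d,\delta)$, and put $\Phi_i=\cA[v_1a_{j_1}\cdots a_{j_{i-1}}v_i]$. With probability at least $1-\delta$,
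\begin{equation}\label{eq:pe}
\|\cC_j\Phi_{Q+1}x\|^2\le\varrho^{2|a|}\sum_{i=1}^Q\|\cC_{j_i}\Phi_ix\|^2\qquad\text{for all }x\in\R^d\text{ and all }j\le M.
\end{equation}
\end{theorem}

A standard determinant argument would give \eqref{eq:pe} with an extra term $\lambda\|x\|^2$ on the right, for $Q$ proportional to $\log(1/\lambda)$. That is not enough here. If $\|\bar x\|$ is exponential in $T$, the extra term forces the period to be as long as the trajectory.

The proof in Appendix~\ref{app:pe} removes this term. We choose a norm in which the system is observable by construction. In that norm, a short initial part of the word determines the current state exactly, although with exponentially large gain. This supplies the regularization that the determinant argument needs. Only the logarithm of the gain enters the length of the rest of the word.

\subsection{Homing and State Matching}

\begin{proposition}\label{prop:home}
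With probability at least $1-\delta/3$, we have $\|O[a_j]A[h]x\|\le\varrho^{|h|}\|O[h]x\|$ for all $x$ and $j$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:pe} to the word $h$, with $\cA=A$ and $\cC_j=O[a_j]$. Then $\Phi_{Q+1}=A[h]$, and the matrices $\cC_{j_i}\Phi_i$ are disjoint row blocks of $O[h]$.
\end{proof}

\begin{proposition}\label{prop:match}
With probability at least $1-\delta/3$, for every $j$ there is $\mu^\circ\in\R^{I_j}$ with $\sum_i\mu_i^\circ=1$ and $\|\mu^\circ\|\le\varrho^{|g'|}$ such that $\sum_{i\in I_j}\mu_i^\circ\xi_i=\xi_{Q+1}$ for every value of $\bar x$.
\end{proposition}

\begin{proof}
Condition on $h$ and fix $j$. Put $\tilde A(u)=\left[\begin{smallmatrix}A(u)&Bu\\0&1\end{smallmatrix}\right]$, and let $\cA(u)$ act on $W\in\R^{(n+1)\times(n+1)}$ by $W\mapsto\tilde A(u)W$. Products of length $t$ have norm at most $1+K(t)(1+t\sqrt p\|B\|)$, so the joint spectral radius is at most $\varrho$. Take $\cC_jW=\tr W$, and $\cC_{j'}=0$ for $j'\ne j$.

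Let $\tilde\Phi_i$ be the product of the matrices $\tilde A(u)$ along $g'$ up to the end of $v_i$. By Theorem~\ref{thm:pe}, with probability at least $1-\delta/(3M)$,
\[
\tr(\tilde\Phi_{Q+1}W)^2\le\varrho^{2|g'|}\sum_{i\in I_j}\tr(\tilde\Phi_iW)^2\qquad\text{for all }W.
\]
Thus the linear functional $(\tr(\tilde\Phi_iW))_{i\in I_j}\mapsto\tr(\tilde\Phi_{Q+1}W)$ is well defined and has norm at most $\varrho^{|g'|}$. Representing it by a vector $\mu^\circ$ gives $\tilde\Phi_{Q+1}=\sum_{i\in I_j}\mu_i^\circ\tilde\Phi_i$. Apply this identity to the vector $(\bar x,1)$, which $\tilde\Phi_i$ maps to $(\xi_i,1)$. A union bound over $j$ finishes the proof.
\end{proof}

\subsection{Analysis of the Noise}

\begin{proposition}\label{prop:noise}
With probability at least $1-\delta/3$, we have $\|\bar e\|\le\eta:=(1+\|C\|)PK(P)\,\sigma\sqrt{3m/(N\delta)}$.
\end{proposition}

\begin{proof}
Condition on $g$. In one period, the noise in each output is $z_t$ plus at most $P$ terms $CA[a]w_k$, with distinct $k<t$ and $|a|\le P$. These terms are independent and centered. The expected squared norm of their sum is therefore at most $m\sigma^2(1+P\|C\|^2K(P)^2)$. There are $P$ outputs in a period, and $\bar e$ averages $N$ independent periods. Hence $\E\|\bar e\|^2\le m\sigma^2P^2(1+\|C\|)^2K(P)^2/N$, and Markov's inequality applies.
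\end{proof}

Substituting these three propositions into \eqref{eq:decomp} gives Theorem~\ref{thm:reset}. The details, and the proofs of Theorems~\ref{thm:zero} and~\ref{thm:real}, are in Appendix~\ref{app:main}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\section{Conclusion and Future Direction}\label{sec:conclusion}

Stability is not needed to identify a partially observed BLDS from one trajectory. An open-loop input can simulate resets for every system. When the drift matrix has no eigenvalue at one, this gives identification at rate $T^{-1/2}$, with polynomial cost for marginally stable systems of fixed order.

The results have limitations. The input is designed, whereas \cite{SJFD25} uses independent inputs, and we do not know whether independent inputs suffice without stability. The period is a polynomial of large degree, which we have not optimized, and we report no experiments. For explosive systems, the guarantee relies on the model's assumption that measurement noise stays additive however large the output becomes. Finally, Theorem~\ref{thm:lower} shows that some systems with an eigenvalue at one are unidentifiable. It remains open to characterize exactly which ones.

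\appendix

\section{Proof of Persistence of Excitation}\label{app:pe}

We prove Theorem~\ref{thm:pe}, using Lemmas~\ref{lem:ch} and~\ref{lem:anti} from Appendix~\ref{app:misc}. Write $\Delta=d^2$.

\medskip
\noindent$\bullet$ \textbf{Step 1) Normalization:} Dividing $\cA$ by $\varrho$ multiplies $\Phi_{Q+1}$ by $\varrho^{-|a|}$, and it multiplies every other $\Phi_i$ by a factor in $(0,1]$. It therefore suffices to treat $\varrho=1$. In that case, products of length at most $t$ have norm at most $e^{o(t)}$. Replacing $\cC_j$ by $(\cC_j^\top\cC_j)^{1/2}$, we may also assume that each $\cC_j$ has $d$ rows. Put
\[
F_i=\cA[v_ia_{j_i}],\qquad G_i=\cC_{j_i}\cA[v_i],\qquad x_1=x,\qquad x_{i+1}=F_ix_i .
\]
The pairs $(F_i,G_i)$ are independent and identically distributed, and $\cC_{j_i}\Phi_ix=G_ix_i$.

\medskip
\noindent$\bullet$ \textbf{Step 2) An adapted norm:} Let $q_k(x)=\E\|\cC_j\cA[v]x\|^2$, where $j$ is uniform and $v$ has $k$ independent letters uniform on $[-1,1]^p$. Define a seminorm by
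\[
|x|^2:=\E\|G_1x\|^2=\frac1\Delta\sum_{k<\Delta}q_k(x).
\]
The number $q_k(x)$ is a fixed linear functional of $\mathcal L^k(xx^\top)$, where $\mathcal L(W)=\E[\cA(u)W\cA(u)^\top]$. This operator acts on a space of dimension $\Delta$. Its spectral radius is at most one, by Step~1. Lemma~\ref{lem:ch} gives $q_k(x)\le3^k\Delta|x|^2$ for all $k\ge0$.

Averaging over the first letter shows that $q_{k+1}(x)=q_k(\cA_0x)+\frac13\sum_{l=1}^pq_k(\cA_lx)$. Since $\sqrt{q_k}$ is a seminorm, the Cauchy--Schwarz inequality gives
\[
q_k(\cA(u)x)\le(1+3\|u\|^2)\,q_{k+1}(x)\le4p\,q_{k+1}(x)\qquad\text{for }\|u\|\le\sqrt p .
\]
Hence, for every word $v$ of length $t$ and every $j$,
\begin{equation}\label{eq:norm}
|\cA[v]x|^2\le(4p)^t3^{t+\Delta}\Delta\,|x|^2\le(4p)^{2(t+\Delta)}|x|^2,\qquad \|\cC_jx\|^2\le Mq_0(x)\le M\Delta|x|^2 .
\end{equation}
In particular, the null space of $|\cdot|$ is invariant under every $\cA(u)$ and is annihilated by every $\cC_j$. We pass to the quotient by this space. This changes neither side of \eqref{eq:pe} and does not increase the joint spectral radius. If the quotient is zero, there is nothing to prove. Otherwise, we choose coordinates in which $|\cdot|$ is the Euclidean norm. The dimension is now at most $d$, and $\E[G_i^\top G_i]=I$.

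Set $\Lambda=Me^{5p(\ell+\Delta)}$. We claim that
\begin{equation}\label{eq:three}
\|F_i\|\le\Lambda,\qquad\|G_i\|\le\Lambda,\qquad \PP\big(\|G_i\chi\|\ge1/\Lambda\big)\ge\frac1{2M\Delta}\quad\text{for every unit vector }\chi.
\end{equation}
The first two bounds follow from \eqref{eq:norm} and $4p\le e^{2p}$. For the third, $|\chi|=1$ implies that there are an index $j$, a length $k<\Delta$, and a row $c$ of $\cC_j$ such that $\E(c\,\cA[v]\chi)^2\ge1/d$ for spacers of length $k$. This index and this length are drawn with probability $1/(M\Delta)$. The function $v\mapsto c\,\cA[v]\chi$ is affine in each of its $kp$ variables. By Lemma~\ref{lem:anti}, with probability at least $1/2$ its modulus is at least $e^{-4kp}/\sqrt d\ge1/\Lambda$.

\medskip
\noindent$\bullet$ \textbf{Step 3) Exact reconstruction with large gain:} Let $Q_1=\lceil4Md^3/\delta\rceil$. We show that, with probability at least $1-\delta/2$,
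\begin{equation}\label{eq:coarse}
\|x_{Q_1+1}\|^2\le\Lambda^{8Q_1}\sum_{i\le Q_1}\|G_ix_i\|^2\qquad\text{for all }x.
\end{equation}
Define $E_1=I$ and $E_{i+1}=F_i\Pi_iE_i$, where $\Pi_i$ is chosen as follows. If $E_i\neq0$, let $\chi_i$ be its first nonzero column, normalized to unit length. Call step $i$ a \emph{success} if $E_i\ne0$ and $\|G_i\chi_i\|\ge1/\Lambda$. At a success, put
\[
\Pi_i=I-\frac{\chi_i(G_i\chi_i)^\top G_i}{\|G_i\chi_i\|^2}.
\]
At every other step, put $\Pi_i=I$.

At a success, $\Pi_i\chi_i=0$ and $\chi_i$ lies in the range of $E_i$, so the rank of $E_{i+1}$ is smaller than that of $E_i$. Hence there are at most $d$ successes. The vector $\chi_i$ is independent of $G_i$, so \eqref{eq:three} gives
\[
d\ \ge\ \sum_{i\le Q_1}\PP(\text{success at }i)\ \ge\ \frac{1}{2M\Delta}\sum_{i\le Q_1}\PP(E_i\ne0)\ \ge\ \frac{Q_1}{2M\Delta}\,\PP(E_{Q_1+1}\ne0).
\]
Thus $E_{Q_1+1}=0$ with probability at least $1-\delta/2$.

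Now write $x_{i+1}=F_i\Pi_ix_i+F_i(I-\Pi_i)x_i$. We have $\|F_i\Pi_i\|\le\Lambda(1+\Lambda^2)\le\Lambda^4$ and $\|F_i(I-\Pi_i)x_i\|\le\Lambda^2\|G_ix_i\|$. Unrolling the recursion yields
\[
\|x_{Q_1+1}-E_{Q_1+1}x\|\le\sum_{i\le Q_1}\Lambda^{4(Q_1-i)+2}\|G_ix_i\| .
\]
When $E_{Q_1+1}=0$, the Cauchy--Schwarz inequality gives \eqref{eq:coarse}.

\medskip
\noindent$\bullet$ \textbf{Step 4) Reducing the gain to one:} For $Q_1<i\le Q$, define
\[
H_{i,j}=\cC_j\cA[v_i]F_{i-1}\cdots F_{Q_1+1},\qquad V_{Q_1+1}=\Lambda^{-8Q_1}I,\qquad V_{i+1}=V_i+H_{i,j_i}^\top H_{i,j_i}.
\]
Then $\cC_j\Phi_ix=H_{i,j}x_{Q_1+1}$.

We first bound the growth of $V_i$. Let $\mathcal F(W)=\E[F_1WF_1^\top]$. By independence and $\E[G_i^\top G_i]=I$, we have $\E\|H_{i,j_i}\|_F^2=\tr\mathcal F^k(I)$, where $k=i-Q_1-1$. For $k<\Delta$, this is at most $d\Lambda^{2\Delta}$. The operator $\mathcal F$ has spectral radius at most one, by Step~1. Lemma~\ref{lem:ch} therefore gives
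\begin{equation}\label{eq:second}
\E\|H_{i,j_i}\|_F^2\le(2Q+1)^\Delta d\Lambda^{2\Delta}\qquad\text{for }Q_1<i\le Q.
\end{equation}

Call $i$ \emph{uncovered} if $H_{i,j}^\top H_{i,j}\not\preceq V_i$ for some $j$. The index $j_i$ is independent of $V_i$ and of all the matrices $H_{i,j}$. So, given that $i$ is uncovered, $j_i$ equals such a $j$ with probability at least $1/M$, and then $\det V_{i+1}\ge2\det V_i$. The determinant never decreases. Jensen's inequality and \eqref{eq:second} now give
\begin{equation}\label{eq:pot}
\frac{\log2}{M}\sum_{Q_1<i\le Q}\PP(i\text{ uncovered})\le\E\log\frac{\det V_{Q+1}}{\det V_{Q_1+1}}\le d\log\Big(1+dQ(2Q+1)^\Delta\Lambda^{8Q_1+2\Delta}\Big).
\end{equation}
Put $\Xi=pMd(\ell+d^2+M)/\delta$, so that $Q=\lceil c_0Md^3\Xi/\delta\rceil\le2c_0\Xi^3$. We have $\Delta\le Q_1$ and $Q_1\log\Lambda\lesssim d^2\Xi$. The logarithm on the right of \eqref{eq:pot} is therefore $\lesssim d^2\Xi\log c_0$. It follows that
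\[
\sum_{Q_1<i\le Q}\PP(i\text{ uncovered})\lesssim Md^3\Xi\log c_0\le\frac{\log c_0}{c_0}\,\delta Q .
\]
If $c_0$ is large enough, then $Q_1\le Q/2$, and some fixed $i\in(Q_1,Q]$ is uncovered with probability at most $\delta/2$. When this $i$ is covered and \eqref{eq:coarse} holds, we have for all $x$ and $j$
\begin{equation}\label{eq:some}
\|\cC_j\Phi_ix\|^2\le x_{Q_1+1}^\top V_i\,x_{Q_1+1}\le\sum_{i'<i}\|\cC_{j_{i'}}\Phi_{i'}x\|^2 .
\end{equation}
Thus \eqref{eq:some} holds for all $x$ and $j$ with probability at least $1-\delta$.

\medskip
\noindent$\bullet$ \textbf{Step 5) Moving to the end of the word:} Let $k=Q+1-i$. Deleting the first $k$ blocks $v_1a_{j_1},\dots,v_ka_{j_k}$ of $a$ leaves a word with the same law as $v_1a_{j_1}\cdots v_i$. With probability at least $1-\delta$, this shorter word satisfies \eqref{eq:some} for every initial state. Use the initial state $F_k\cdots F_1x$, and add the nonnegative terms of the deleted blocks to the right side. This gives \eqref{eq:pe}.\qed

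\section{Proofs of the Upper Bounds}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:reset}}

The events of Propositions~\ref{prop:home}, \ref{prop:match} and~\ref{prop:noise} depend only on the input and the noise. They hold together with probability at least $1-\delta$, and we work on their intersection. Put $\Gamma=\varrho^{|h|}$, $\theta=\varrho^{|g'|}$ and $\tau=\sigma/\sqrt N$. Then $\Gamma,\theta\ge1$, $\Gamma\theta\le\varrho^P\le K(P)$, and $\tau\le\eta$. By \eqref{eq:avg}, each of $Y-Y^0$, $Z-Z^0$ and $Y_\star-Y_\star^0$ has Frobenius norm at most $\eta$.

The weights of Proposition~\ref{prop:match} satisfy $Y^0\mu^\circ=Y_\star^0$. At $\mu^\circ$, the square root of the objective in \eqref{eq:est} is therefore at most $\theta\eta+\eta+\theta\tau\le3\theta\eta$. If $\sigma=0$, the minimum is zero, and \eqref{eq:decomp} shows that the estimate is exact. Otherwise $\|Y\hat\mu-Y_\star\|\le3\theta\eta$ and $\|\hat\mu\|\le3\theta\eta/\tau$. Now \eqref{eq:decomp} gives
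\[
\|\hat r_j-r(a_j,x_\star)\|\le\Gamma\big(3\theta\eta+\eta\|\hat\mu\|+\eta\big)+\eta\|\hat\mu\|\le10K(P)\frac{\eta^2}{\tau}=\frac{30\,m(1+\|C\|)^2P^2K(P)^3\sigma}{\delta\sqrt N}.
\]
The claim follows from $N\ge T/(2P)$.\qed

\subsection{Proof of Theorem~\ref{thm:zero}}

We let the system drift from $x_\star$ under zero input, and then filter out the drift. Annihilating polynomials play a similar role for linear systems in \cite{SBR19,BLMY23}. Comparing a fitted filter with an ideal one by convolving them is a standard device in adaptive filtering \cite{HJNO15}.

\begin{lemma}\label{lem:filter}
Suppose Assumption~\ref{ass:gap} holds, and let $\nu=n\lceil(2n+2)^2/\gamma\rceil$. There is a real polynomial $\phi^\circ$ of degree at most $\nu$ with $\phi^\circ(A_0)=0$, $\phi^\circ(1)=1$ and $\|\phi^\circ\|_1\le3$.
\end{lemma}

\begin{proof}
Let $k=\nu/n$, and let $\lambda$ be an eigenvalue of $A_0$. If $|\lambda|^k\ge2n+1$, set $\psi(z)=z^k$. Otherwise set $\psi(z)=\frac1k\sum_{i=0}^{k-1}z^i$, in which case
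\[
|\psi(\lambda)|=\frac{|\lambda^k-1|}{k|\lambda-1|}\le\frac1{2n+2}.
\]
In both cases, $\phi_\lambda(z)=(\psi(z)-\psi(\lambda))/(1-\psi(\lambda))$ vanishes at $\lambda$ and equals one at $z=1$. It also satisfies
\[
\|\phi_\lambda\|_1\le\frac{1+|\psi(\lambda)|}{\big|1-|\psi(\lambda)|\big|}\le1+\frac1n .
\]
Multiply these polynomials over the eigenvalues, counted with multiplicity. The product is divisible by the characteristic polynomial of $A_0$, and its norm is at most $(1+1/n)^n\le3$. Since $A_0$ is real, we may take the real parts of its coefficients.
\end{proof}

\noindent$\bullet$ \textbf{One round:} Apply Theorem~\ref{thm:reset}, with failure probability $1/4$, to the words $0^ka_j$ for $0\le k\le2\nu$ and $j\le M$. This defines $P$. Suppose the round succeeds, with error at most $\epsilon_0$.

The last $m|a_j|$ entries of $r(0^ka_j,x_\star)$ equal $O[a_j]A_0^kx_\star+f[a_j]$. Fix $j$ and one of these entries. We then have numbers $\hat\psi_k$ within $\epsilon_0$ of $\psi_k=c^\top A_0^kx_\star+f$, where $c$ is a fixed vector and $f$ is the desired entry of $f[a_j]$. Let $(\hat\phi,\hat f)$ solve the linear program
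\[
\min_{\phi\in\R^{\nu+1},\ f'\in\R}\ \max_{0\le i\le\nu}\Big|\sum_{k=0}^\nu\phi_k\hat\psi_{i+k}-f'\Big|\qquad\text{subject to}\qquad\sum_k\phi_k=1,\quad\|\phi\|_1\le3 .
\]
By Lemma~\ref{lem:filter}, $\sum_k\phi^\circ_k\psi_{i+k}=f$ for every $i$. So $(\phi^\circ,f)$ is feasible and has value at most $3\epsilon_0$. It follows that $|\sum_k\hat\phi_k\psi_{i+k}-\hat f|\le6\epsilon_0$ for $0\le i\le\nu$. Therefore
\[
|f-\hat f|=\Big|\sum_{i=0}^\nu\phi_i^\circ\Big(\sum_{k=0}^\nu\hat\phi_k\psi_{i+k}-\hat f\Big)\Big|\le18\epsilon_0 .
\]

\noindent$\bullet$ \textbf{Confidence:} Run $R=\lceil8\log(1/\delta)\rceil$ consecutive rounds with independent designs, each of length $\lfloor T/R\rfloor\ge\max\{P,T/(2R)\}$. Return the entrywise median of the $R$ estimates.

The good event of Theorem~\ref{thm:reset} does not depend on the state at which a round starts. The good events of different rounds are therefore independent, even though the trajectory is never reset. By Hoeffding's inequality, more than half of them hold with probability at least $1-e^{-R/8}\ge1-\delta$. In that case, every median is within $18\epsilon_0$ of its target, which gives \eqref{eq:eps}.\qed

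\subsection{Proof of Theorem~\ref{thm:real}}

We run the Ho--Kalman algorithm \cite{HK66} on a Hankel matrix with randomly chosen rows and columns.

\medskip
\noindent$\bullet$ \textbf{Step 1) Choosing the words:} Draw $J=\lceil8(\beta/\alpha)^2\log(4n/\delta)\rceil$ words $\pi_1,\dots,\pi_J$ of length $s$, with independent letters uniform on $\{-1,1\}^p$. Let $\mathcal O$ be the vertical stack of the matrices $O[\pi_l]/\sqrt J$, and let $X$ have columns $b[\pi_i]/\sqrt J$.

The letters are centered and isotropic. Hence $\E\big[O[\pi_1]^\top O[\pi_1]\big]$ and $\E\big[b[\pi_1]b[\pi_1]^\top\big]$ are the two sums in Assumption~\ref{ass:min}. Also $\|O[\pi_l]\|\le\beta$ and $\|b[\pi_i]\|\le\beta$. By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta/2$,
\[
\sigma_n(\mathcal O)\ge\alpha/2,\qquad\sigma_n(X)\ge\alpha/2,\qquad\|\mathcal O\|\le\beta .
\]

\noindent$\bullet$ \textbf{Step 2) Estimating the Hankel matrices:} Apply Theorem~\ref{thm:zero}, with failure probability $\delta/2$, to all words $a\pi_l$. Here $a$ is the empty word $\emptyset$, a letter $u$, a word $\pi_i$, or a word $\pi_iu$, with $u\in\{0,e_1,\dots,e_p\}$. There are $J(J+1)(p+2)$ such words, of length at most $2s+1$. This gives the stated $P$.

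Let $o(a)$ be the stack over $l$ of the last $ms$ entries of $f[a\pi_l]/\sqrt J$. Then $o(a)=\mathcal O\,b[a]+o(\emptyset)$, and we know $o(a)$ up to Euclidean error $\epsilon\sqrt{ms}$. Put $H=\mathcal OX$ and $H_k=\mathcal OA_kX$. We use the following identities:
\begin{itemize}[noitemsep,topsep=2pt]
\item the $i$-th column of $H$ is $(o(\pi_i)-o(\emptyset))/\sqrt J$;
\item the $i$-th column of $\mathcal OA(u)X$ is $(o(\pi_iu)-o(u))/\sqrt J$, and $A_k=A(e_k)-A(0)$ for $k\ge1$;
\item $\mathcal OBe_k=o(e_k)-o(\emptyset)$;
\item $CX$ consists of the first $m$ rows of $\sqrt JH$;
\item $De_k$ consists of the first $m$ entries of $f[e_k\pi_1]$.
\end{itemize}
Substituting the estimated responses gives $\hat H$, $\hat H_k$, $\widehat{\mathcal OB}$, $\widehat{CX}$ and $\hat D$. Each has Frobenius error at most $\zeta:=4\epsilon\sqrt{msp}\le\alpha^2/16$.

\medskip
\noindent$\bullet$ \textbf{Step 3) Realization:} Let $U$ contain the top $n$ left singular vectors of $\hat H$, and set
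\[
\hat A_k=U^\top\hat H_k(U^\top\hat H)^\dagger,\qquad\hat B=U^\top\widehat{\mathcal OB},\qquad\hat C=\widehat{CX}(U^\top\hat H)^\dagger,\qquad S=U^\top\mathcal O .
\]
The matrix $H$ has rank $n$, and $\sigma_n(H)\ge\alpha^2/4$. Weyl's inequality gives $\sigma_n(U^\top\hat H)\ge\alpha^2/8$ and $\|(I-UU^\top)H\|\le2\zeta$. Multiplying on the right by $X^\dagger$ gives $\|(I-UU^\top)\mathcal O\|\le4\zeta/\alpha\le\alpha/4$. Hence $\sigma_n(S)\ge\alpha/4$ and $\|S\|\le\beta$.

Put $A_k'=SA_kS^{-1}$. Since $U^\top H_k=A_k'U^\top H$, we have
\[
\hat A_k-A_k'=\big[U^\top(\hat H_k-H_k)-A_k'U^\top(\hat H-H)\big](U^\top\hat H)^\dagger .
\]
Now $\|A_k\|\le2K(1)\le2\beta$, so $\|A_k'\|\le8\beta^2/\alpha$. This gives $\|\hat A_k-A_k'\|\le72\beta^2\zeta/\alpha^3$. The same argument, with $CX=CS^{-1}U^\top H$ and $\|CS^{-1}\|\le4\beta/\alpha$, bounds the error of $\hat C$. Finally, $\|\hat B-SB\|\le\zeta$ and $\|\hat D-D\|\le\zeta$.\qed

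\section{Proof of the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. For $b\in\R$, take
\[
A_0=\begin{bmatrix}1-\gamma&0\\0&0\end{bmatrix},\quad A_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\b\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix},\quad D=0 .
\]
Let $w_t=(w_t',0)^\top$, where all $w_t'$ and $z_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The vectors $B$ and $A_1B$ are linearly independent, and so are the rows $C$ and $CA_1$. Thus the system is minimal. Every nonempty product $A[a]$ has a zero second column and entries of modulus at most one, so $K(t)\le\sqrt2$. Also $CB=b$.

Put $\xi_t=(x_t)_1+b$. Then $y_0=z_0$, $y_1=bu_0+z_1$ and $\xi_1=b+u_0+w_0'$. For $t\ge1$,
\[
y_{t+1}=u_t\xi_t+z_{t+1},\qquad\xi_{t+1}=(1-\gamma)\xi_t+u_t+\gamma b+w_t' .
\]
Reveal $\xi_1,\dots,\xi_T$ to the learner along with the outputs, which can only help. Given the past, the parameter $b$ shifts the means of $y_1$ and $\xi_1$ by at most $|b|$. It shifts the mean of each later $\xi_t$ by $\gamma b$. It affects no other conditional law, including those of the inputs.

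By the chain rule, the Kullback--Leibler divergence between the laws of the data under $b$ and under $0$ is at most $b^2(2+\gamma^2T)/(2\sigma^2)$. Take $b=\sigma/\sqrt{2+\gamma^2T}$. Pinsker's inequality bounds the total variation distance by $1/2$. The events $\{|\widehat{CB}|<b/2\}$ and $\{|\widehat{CB}-b|<b/2\}$ are disjoint. Their probabilities, under $0$ and under $b$ respectively, therefore sum to at most $3/2$. One of them is at most $3/4$.\qed

\section{Miscellaneous Lemmas \& Concentration Tools}\label{app:misc}

The first two lemmas are elementary, and we include their proofs to fix the constants.

\begin{lemma}\label{lem:ch}
Let $\mathcal L$ be a linear operator with spectral radius at most one, acting on a space of dimension at most $\Delta$. Let $\psi$ be a linear functional, let $W$ be a vector, and put $\psi_k=\psi(\mathcal L^kW)$. Then, for all $k\ge0$,
\[
|\psi_k|\le\min\{3^k,(2k+1)^\Delta\}\,\max_{0\le i<\Delta}|\psi_i| .
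\]
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_{\Delta'}$ be the eigenvalues with multiplicity, where $\Delta'\le\Delta$. By Newton's interpolation formula, the remainder of $z^k$ modulo the characteristic polynomial is
\[
\sum_{i=0}^{\Delta'-1}\mathrm h_{k-i}(\lambda_1,\dots,\lambda_{i+1})\prod_{l=1}^i(z-\lambda_l).
\]
Here $\mathrm h_{k-i}$ is the sum of all $\binom ki$ monomials of degree $k-i$ in $i+1$ variables, and it is zero if $i>k$. The coefficients of the remainder thus have total modulus at most $\sum_{i<\Delta}\binom ki2^i\le\min\{3^k,(2k+1)^\Delta\}$. The Cayley--Hamilton theorem finishes the proof.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $\psi:[-1,1]^k\to\R$ be affine in each variable, and let $\mathbf t$ be uniform on $[-1,1]^k$. Then $\PP\big(|\psi(\mathbf t)|\ge e^{-4k}\sup|\psi|\big)\ge1/2$.
\end{lemma}

\begin{proof}
We may assume that $k\ge1$ and $\psi\ne0$. For $t$ uniform on $[-1,1]$ and $(a,b)\ne(0,0)$,
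\[
\E\log|a+bt|\ge\log\max\{|a|,|b|\}-1 .
\]
If $|a|\le|b|$, this follows from $\E\log|t+a/b|\ge\E\log|t|=-1$. If $|a|>|b|$, symmetry gives $\E\log|1+bt/a|\ge\frac12\E\log(1-t^2)=\log2-1$.

Let $c$ be the largest modulus of a coefficient of $\psi$. Integrating one variable at a time gives $\E\log|\psi(\mathbf t)|\ge\log c-k$. On the other hand, $\sup|\psi|\le2^kc$. The nonnegative variable $\log(\sup|\psi|/|\psi(\mathbf t)|)$ thus has mean at most $2k$, and Markov's inequality applies.
\end{proof}

The last lemma is a special case of the matrix Chernoff bound \cite[Theorem~1.1]{Tro12}.

\begin{lemma}\label{lem:chernoff}
Let $W_1,\dots,W_J$ be independent $n\times n$ symmetric random matrices with $0\preceq W_i\preceq\beta^2I$ and $\E W_i\succeq\alpha^2I$. Then $\frac1J\sum_iW_i\succeq\frac{\alpha^2}2I$ with probability at least $1-n\exp(-J\alpha^2/(8\beta^2))$.
\end{lemma}

\end{document}
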